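# How Far Can Quality and Diversity Go? Tight Limits on Learning to Prune for Pass@k

Claude

*Autonomous unpublished manuscript*

## Abstract

Thought pruning keeps $k$ of $N$ partial rollouts in the hope that one ends in a correct answer. Current methods combine a quality score for each rollout with a similarity score for each pair. We determine what such information can guarantee when the joint law of the outcomes is arbitrary, and how much information is enough.

For a fixed pool and $k\ge5$, exact success probabilities of all rollouts and all pairs guarantee a fraction $8(k+1)/(k+3)^2$ of the optimal pass@$k$, up to a relative error $(7/8)^k$, and no more. Quality alone guarantees $1/k$. More generally, consider a learner that verifies at most $m$ rollouts on each of $M$ training questions and competes with the best $k$ selectors from a finite class. Its optimal worst-case ratio is
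$$\Theta\big(\min\{1,\ m\min(m,\log M)/k\}\big),$$
provided that $N\ge k^2$, $M$ exceeds a fixed polynomial in $N$, the class has size at most $e^N$, and the optimum is at least $1/2$. A greedy procedure on a submodular polynomial surrogate attains this rate. Finally, on a fixed pool, a suitably sized sample of outcomes gives an embedding for which greedy log-determinant selection is within a polylogarithmic factor of optimal.

## 1 Introduction

A reasoning model solves more problems when it is sampled many times, but long rollouts are expensive. Pruning reduces the cost by stopping most rollouts after a short prefix. Its natural target is pass@$k$, the probability that at least one of the $k$ survivors is correct.

One approach ranks prefixes with a probe for correctness [2]. Another, RepExp, spreads the kept prefixes out in representation space [3]. Salmani, Javanmard, Gupta and Razaviyayn [1] combine the two in PKTP, which fits a latent Gaussian model to the outcomes and greedily optimizes a closed-form surrogate of its pass@$k$. The model is trained once and then used at any budget. They name better representations as the main route to further gains.

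These methods describe a pool through single rollouts and pairs, whereas pass@$k$ depends on $k$ outcomes at once. The guarantee in [1] concerns the surrogate, so it leaves two questions open. If qualities and pairwise correlations were known perfectly, how close to the true optimum could pruning get? And up to which budget can a pruner be trusted, given the data on which it was trained?

We answer both in the worst case. Perfect pairwise information improves on quality alone by a factor of less than eight. At $k=16$, there are pools in which some sixteen rollouts succeed with certainty while every rule based on exact pairwise statistics stays below 38%. A pruner trained with $m$ verified rollouts on each of $M$ questions can be kept within a constant factor of optimal up to budgets of order
$$k_\star=m\min\{m,\log M\},$$
and its best guarantee decays as $k_\star/k$ beyond that.

**Contributions.** First, we give a submodular surrogate that approximates the true pass@$k$ under every outcome law, and a learner that optimizes it from small groups of rollouts (Theorems 1 and 2). Second, we prove a matching lower bound for all learners, which persists when they keep many more than $k$ rollouts (Theorem 3). Third, we find the exact value of pairwise information, up to an exponentially small error, and a quality–diversity objective that attains it (Theorem 4). Fourth, we show that sampled embeddings let determinant-based selection escape the pairwise bound (Theorem 5).

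## 2 Problem Formulation and Related Work

**Setup.** A question comes with $N$ prefixes, whose representations we collect in $H$. Let $C_i\in\{0,1\}$ indicate whether prefix $i$ is correct once completed. The pair $(H,C)$ follows an arbitrary distribution $\mathcal D$. A *pruner* maps $H$ to a set $S(H)$ of at most $k$ indices, and its pass rate is
$$P(S)=\Pr[\,C_i=1\text{ for some }i\in S(H)\,].$$
Throughout, $2\le k\le N$, logarithms are natural, and $c_0,c_1,c_2$ are universal constants.

**Objective.** A *selector* maps $H$ to one index, for example the top prefix under a linear probe. A list of $k$ selectors is a pruner. Fix a finite class $\Pi$ of selectors.

> **Pass@$k$ Learning Objective.** Find a pruner whose pass rate is a large fraction of
> $$\mathrm{OPT}_k=\max_{\pi_1,\dots,\pi_k\in\Pi}\ \Pr[\,C_{\pi_t(H)}=1\text{ for some }t\le k\,].$$

In the *fixed-pool* case, $H$ is constant and $\Pi$ consists of the $N$ constant selectors. Then $\mathrm{OPT}_k$ is the best pass@$k$ of any subset, which is the objective of [1] conditional on the prefixes.

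**Information.** We consider two kinds of access to $\mathcal D$.

(i) An *order-$m$ rule* for a fixed pool is given the exact joint law of every $m$ outcomes. It may be randomized and computationally unbounded. Let $\rho_m(k)$ be the largest ratio $\mathbb E P(S)/\mathrm{OPT}_k$ that such rules can guarantee over all pool sizes and outcome laws.

(ii) An *$(m,M)$-learner* receives $M\ge3$ independent questions. On each it sees $H$ and reveals at most $m$ coordinates of $C$, chosen adaptively. It then outputs any pruner.

**Related work.** Pairwise objectives include maximal marginal relevance [4], determinantal models [5] and second-order inclusion–exclusion [6]. For general submodular functions, access to sets of size $m$ guarantees at most $m/k$ of the optimum [9].

The closest result is that of Linial and Nisan [7], refined in [8]. It shows that marginals of order $m$ determine the probability of a union of $k$ events within a factor $O(1+k/m^2)$. With exhaustive search, their polynomials already give $\rho_m(k)=\Omega(\min\{1,m^2/k\})$. Their lower bound concerns estimating one union. It does not bound selection, since a pruner can hedge among sets that look alike. Indeed, for $m=2$ their guarantee is about $4/k$, while the answer for selection is about $8/k$.

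Logarithmic limits on extrapolation are known for unseen species and binomial mixtures [10, 11, 12]. Extrapolation of pass@$k$ as an evaluation metric is studied in [13, 14]. We borrow moment matching at Chebyshev nodes from this literature, and Lemma 1 is in the spirit of a coefficient bound in [12]. Learning a list greedily, one position at a time, follows [15, 16, 17]. The proof of Theorem 5 uses the element-sampling argument for maximum coverage [19].

## 3 Method

We replace pass@$k$ by a low-degree surrogate, estimate its marginal gains from few outcomes, and then show that no learner does better by more than a constant factor.

### 3.1 A surrogate for arbitrary outcome laws

For a list $S=(\pi_1,\dots,\pi_t)$, let $n_S=\sum_{s\le t}C_{\pi_s(H)}$, so that $P(S)=\Pr[n_S\ge1]$. If $Q$ is a polynomial, then
$$F(S)=\mathbb E\,Q(n_S)$$
depends only on joint laws of $\deg Q$ outcomes.

**Theorem 1 (Polynomial surrogate).** *For every integer $D\ge0$ there is a polynomial $Q$ of degree at most $D+1$, nondecreasing and concave on $[0,k]$, with*
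$$Q(0)=0,\qquad Q(1)=1,\qquad Q(k)\le1+\frac{c_0k}{(D+1)^2}.$$
*Consequently, under every distribution, $F$ is monotone and has diminishing returns on lists of at most $k$ selectors, and on these lists*
$$P(S)\le F(S)\le Q(k)\,P(S).$$

The proof is in Appendix A.1.

### 3.2 Subset selection

Appending $\pi$ to $S$ increases $F$ by $\mathbb E[C_{\pi(H)}(Q(n_S+1)-Q(n_S))]$. The next lemma estimates this gain without observing $n_S$. Let $\sigma_s$ denote the elementary symmetric polynomial of degree $s$.

**Lemma 1 (Estimation from few outcomes).** *Let $R(u)=\sum_{s\le D}\gamma_su^s$ satisfy $|R|\le1$ on $[0,1]$, and let $n\ge\max\{D,1\}$. Define $\widehat R(B)=\sum_s\gamma_s\sigma_s(B)/\binom ns$. If $B_1,\dots,B_n$ are independent Bernoulli variables with mean $u$, then*
$$\mathbb E\widehat R(B)=R(u),\qquad \mathbb E\widehat R(B)^2\le\exp(e^2D^2/n).$$

The proof is in Appendix A.2.

**Greedy optimization.** Set
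$$D=\Big\lfloor\min\Big\{m-1,\ \tfrac14\sqrt{(m-1)\log M}\Big\}\Big\rfloor,$$
take $Q$ from Theorem 1, and let $R(u)=Q((k-1)u+1)-Q((k-1)u)$. When $m=1$, put $\widehat R=1$. In round $t=1,\dots,k$, do the following on each of $\lfloor M/k\rfloor$ fresh questions.

1. Draw $m-1$ positions independently and uniformly from $\{1,\dots,k-1\}$. For a position $s<t$, record $C_{\pi_s(H)}$. For any other position, record $0$. Call the recorded bits $B$.
2. Draw $I$ uniformly from $\{1,\dots,N\}$ and reveal $C_I$.
3. For each $\pi\in\Pi$, compute $Y_\pi=N\,\mathbf 1\{\pi(H)=I\}\,C_I\,\widehat R(B)$.

Let $\pi_t$ be the selector with the largest median-of-means estimate of $\mathbb EY_\pi$. This is an $(m,M)$-learner.

**Theorem 2 (Learning guarantee).** *Let $\varepsilon,\delta\in(0,1/2)$ and suppose that*
$$M\ge\big(c_1Nk^3\varepsilon^{-2}\log(k|\Pi|/\delta)\big)^2.$$
*For every distribution, with probability at least $1-\delta$, the output satisfies for all $j\le k$*
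$$P(\pi_1,\dots,\pi_j)\ \ge\ \frac{k_\star}{k_\star+c_2k}\,\Big[(1-e^{-1})\,\mathrm{OPT}_j-\varepsilon\Big].$$

The proof is in Appendix B.1. The kept sets are nested, so any smaller budget can be chosen after training. The factor $1-e^{-1}$ cannot be improved in polynomial time unless P = NP, even when the outcome law is given explicitly [18].

### 3.3 Optimality

**Theorem 3 (Lower bound).** *Let $M\ge k$. For every $(m,M)$-learner that keeps at most $k'$ rollouts, there is a fixed-pool distribution on $N$ rollouts with*
$$\mathrm{OPT}_k\ge1-\frac{200\,k_\star}{k},\qquad \mathbb E\,P(S)\le\frac{200\,k_\star}{k}+\frac{2k'}{N}.$$

The proof is in Appendix B.2. It hides one group of complementary rollouts among many decoy groups. The decoys must fail together, or else taking one rollout from each would succeed. Their common failure must also not expose the hidden group. We achieve both by switching the hidden group on and off according to the signs of a numerical differentiation formula.

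**Corollary 1 (Optimal rates).** *For all $m\ge1$ and $k\ge2$,*
$$\rho_m(k)=\Theta(\min\{1,m^2/k\}).$$
*Moreover, let $N\ge k^2$ and $M\ge N^{c}$ for a sufficiently large universal constant $c$. Over classes with $|\Pi|\le e^N$ and distributions with $\mathrm{OPT}_k\ge1/2$, the best ratio $\mathbb EP(S)/\mathrm{OPT}_k$ that an $(m,M)$-learner can guarantee is*
$$\Theta(\min\{1,k_\star/k\}).$$

The proof is in Appendix B.3. Under these conditions, a constant ratio needs groups of size at least a constant multiple of $\max\{\sqrt k,\ k/\log M\}$, and groups of this order suffice.

## 4 Relation to Linear Probe, RepExp and PKTP

### 4.1 The value of pairwise information

A perfect probe reports $p_i=\Pr[C_i=1]$. Keeping its top rollout gives $\rho_1(k)\ge1/k$. Equality holds because the probe cannot find $k$ disjoint events of probability $1/k$ among many copies of one such event.

Now suppose that we also know $p_{ij}=\Pr[C_i=C_j=1]$, with $p_{ii}=p_i$. Consider the concave program
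$$\max_{w\ge0,\ \sum_iw_i=1}\quad\underbrace{\sum_iw_ip_i}_{\text{quality}}\ -\ \frac{k}{k+1}\underbrace{\sum_{i,j}w_iw_jp_{ij}}_{\text{redundancy}}.\tag{1}$$

**Theorem 4 (Pairwise optimum).** *For $k\ge5$,*
$$\big(1-(7/8)^k\big)\,\frac{8(k+1)}{(k+3)^2}\ \le\ \rho_2(k)\ \le\ \frac{8(k+1)}{(k+3)^2}.$$
*The lower bound is attained by keeping $k$ independent draws from a maximizer of (1). The upper bound holds on pools with $\mathrm{OPT}_k=1$ whose single and pairwise success probabilities are reproduced exactly by a latent Gaussian model.*

The proof is in Appendix B.4. The model of [1] sets $C_i=\mathbf 1\{q_i+h_i^\top f+\xi_i\ge0\}$, with independent standard Gaussian $f$ and $\xi$. Its outcome law is determined by the $p_i$ and $p_{ij}$, since these determine the standardized means and the correlations. Maximizing its exact pass@$k$, after fitting these probabilities perfectly, is therefore an order-2 rule. No encoder that achieves such a fit can avoid Theorem 4.

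### 4.2 An embedding that escapes the bound

Theorem 4 concerns exact pairwise probabilities. A Gram matrix computed from a finite sample carries additional information. For instance, its rank on a set is at most the number of sampled questions that the set solves.

For a fixed pool, draw $M$ independent outcome vectors and embed rollout $i$ as $h_i=(C_i^{(1)},\dots,C_i^{(M)})$. Starting from the empty set, make $k$ greedy choices for
$$\Psi(S)=\log\det\Big(I+\tau^{-1}\sum_{i\in S}h_ih_i^\top\Big).$$
This is RepExp with a greedy first pick. It is also the rule to which PKTP reduces when qualities are equal and its penalty term is dropped [1].

**Theorem 5 (Sampled embeddings).** *Let $\Lambda=\log(1+k)$ and $\tau=36\Lambda\log N$. For every fixed-pool law with $\mathrm{OPT}_k>0$, there is a power of two $M\le8\tau k\Lambda/\mathrm{OPT}_k$, depending on the law, such that with probability at least $1-3/N^2$ the greedy set satisfies*
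$$P(S)\ge\frac{\mathrm{OPT}_k}{7000\,\Lambda^3\log N}.$$

The proof is in Appendix B.5. For pools of polynomial size, this replaces a loss of order $k$ by a polylogarithmic one. It does not conflict with Theorem 3, because all $N$ outcomes of each sampled question are revealed.

## 5 Conclusion

Quality together with exact pairwise correlations guarantees about $8/k$ of the optimal pass@$k$. A constant fraction requires interactions of order $\sqrt k$. Under the conditions of Corollary 1, the budget that training can support is of order $m\min\{m,\log M\}$. For large budgets, this favors verifying many rollouts on each question over adding questions.

These are worst-case results, and we have not measured higher-order dependence in real rollouts. The constants in Corollary 1 and the logarithms in Theorem 5 are not optimized. The exact value of $\rho_m(k)$ for $m\ge3$ remains open.

## A Derivations

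### A.1 The surrogate polynomial

For $D=0$, take $Q(x)=x$. Otherwise let $j=\lfloor(D+3)/4\rfloor$, so that $j\ge(D+1)/8$. Define the Jackson-type kernel
$$W(k\sin^2t)=\Big(\frac{\sin jt}{j\sin t}\Big)^8,\qquad 0\le t\le\pi/2.$$
Since $(\sin jt/\sin t)^2$ is a polynomial of degree $j-1$ in $\sin^2t$, the function $W$ is a nonnegative polynomial of degree $4(j-1)$ on $[0,k]$. Put
$$Q_0(x)=\int_0^k\min\{x,y\}\,W(y)\,dy,\qquad Q=Q_0/Q_0(1).$$
We have $Q_0(0)=0$, $Q_0'(x)=\int_x^kW\ge0$ and $Q_0''=-W\le0$. The degree of $Q_0$ is $4j-2\le D+1$.

Let $y_0=k/j^2$. Then $W(y)\le\min\{1,(y_0/y)^4\}$. If $y=k\sin^2t\le y_0$, then $jt\le\frac\pi2j\sin t\le\frac\pi2$, so $W(y)\ge(2/\pi)^8>1/38$. Hence
$$\int_0^ky^2W(y)\,dy\le\tfrac43y_0^3,\qquad \int_0^kyW(y)\,dy\ge\tfrac1{76}y_0^2.$$
Let $Y$ have density proportional to $yW(y)$ on $[0,k]$, so that $\mathbb EY\le102y_0$. Jensen's inequality gives
$$\frac1{Q(k)}=\mathbb E\min\{1,1/Y\}\ge\mathbb E\frac1{1+Y}\ge\frac1{1+102k/j^2}.$$

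For integers $0\le n\le k$ we have $\mathbf 1\{n\ge1\}\le Q(n)\le Q(k)\mathbf 1\{n\ge1\}$, and the increments of $Q$ are nonnegative and nonincreasing. Taking expectations completes the proof of Theorem 1. ∎

### A.2 The variance of the estimator

Unbiasedness follows from $\mathbb E\sigma_s(B)=\binom nsu^s$. The bound is immediate if $D=0$ or $u\in\{0,1\}$, so assume otherwise.

A symmetric multilinear polynomial is determined by its restriction to the diagonal. Therefore
$$\widehat R(B)=\sum_{s=0}^D\frac{R^{(s)}(u)}{s!}\,\frac{\sigma_s(B_1-u,\dots,B_n-u)}{\binom ns}.$$
The terms are orthogonal, so
$$\mathbb E\widehat R^2=\sum_{s=0}^D\frac{r_s^2}{\binom ns},\qquad r_s=\frac{R^{(s)}(u)}{s!}\,\big(u(1-u)\big)^{s/2}.$$

We use Bernstein's ellipse inequality [20, Chapter 4]: if $R$ has degree at most $D$ and $|R|\le1$ on $[0,1]$, then $|R(z)|\le(v+\sqrt{v^2-1})^D$ for complex $z$, where $v=|z|+|1-z|$.

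On the circle $|z-u|=\varrho\sqrt{u(1-u)}$, the Cauchy–Schwarz inequality gives
$$v^2\le\frac{|z|^2}{u}+\frac{|1-z|^2}{1-u}=1+\varrho^2.$$
Thus $|R(z)|\le(\sqrt{1+\varrho^2}+\varrho)^D\le e^{\varrho D}$ on this circle. For $s\ge1$, Cauchy's estimate with $\varrho=s/D$ yields $|r_s|\le(eD/s)^s$. Using $|r_0|\le1$, $\binom ns\ge(n/s)^s$ and $s^s\ge s!$, we obtain
$$\mathbb E\widehat R^2\le1+\sum_{s\ge1}\Big(\frac{e^2D^2}{ns}\Big)^s\le\exp(e^2D^2/n).$$
This proves Lemma 1. ∎

## B Proofs

### B.1 Proof of Theorem 2

Condition on the first $t-1$ rounds. Write $n$ for the number of correct selectors among $\pi_1,\dots,\pi_{t-1}$, and define
$$\Delta_t(\pi)=\mathbb E\big[C_{\pi(H)}\,(Q(n+1)-Q(n))\big].$$

**Estimation.** Given $(H,C)$, the recorded bits are independent with mean $n/(k-1)$. The polynomial $R$ has degree at most $D\le m-1$. It takes values in $[0,1]$ on $[0,1]$, because $Q$ is nondecreasing and concave with $Q(1)-Q(0)=1$. Lemma 1 and the choice of $D$ give
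$$\mathbb EY_\pi=\Delta_t(\pi),\qquad \mathbb EY_\pi^2\le NM^{e^2/16}\le N\sqrt M.$$
These statements also hold when $m=1$, where $R=1$.

From $L$ independent samples of variance at most $V$, with $L$ at least a constant multiple of $\log(1/\delta')$, the median-of-means estimator has error $O(\sqrt{V\log(1/\delta')/L})$ with probability at least $1-\delta'$ [21]. Take $\delta'=\delta/(k|\Pi|)$ and apply a union bound. For a sufficiently large $c_1$, with probability at least $1-\delta$, every estimate in every round has error at most $\varepsilon/(2k)$.

**Greedy progress.** Work on this event, and let $F_t=F(\pi_1,\dots,\pi_t)$ with $F_0=0$. Fix $j\le k$ and an optimal list $O$ of length $j$. For $t\le j$, pointwise,
$$\mathbf 1\{n_O\ge1\}\le Q(n)+n_O\,(Q(n+1)-Q(n)).$$
Indeed, the right side is nonnegative, and it is at least $Q(n+1)\ge1$ when $n_O\ge1$. Taking expectations gives
$$\mathrm{OPT}_j\le F_{t-1}+\sum_{\pi\in O}\Delta_t(\pi).$$
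Consequently,
$$F_t-F_{t-1}=\Delta_t(\pi_t)\ge\frac{\mathrm{OPT}_j-F_{t-1}}j-\frac\varepsilon k.$$
Iterating yields $F_j\ge(1-e^{-1})\mathrm{OPT}_j-\varepsilon$.

Finally, $(D+1)^2\ge k_\star/32$, so $Q(k)\le1+32c_0k/k_\star$. The theorem follows from $P\ge F/Q(k)$. ∎

### B.2 Proof of Theorem 3

**A differentiation formula.** Fix an integer $D\ge1$ and a number $\beta\in(0,1]$, to be chosen below. Let
$$\theta_\ell=\beta\sin^2\frac{\ell\pi}{2D},\qquad \ell=0,\dots,D,$$
and let $a_\ell$ be the derivative at zero of the Lagrange basis polynomial for $\theta_\ell$. Every polynomial $R$ of degree at most $D$ satisfies $R'(0)=\sum_\ell a_\ell R(\theta_\ell)$. In particular,
$$\sum_{\ell=1}^Da_\ell\theta_\ell^{\,s}=\mathbf 1\{s=1\},\qquad 1\le s\le D.\tag{2}$$

The product formula for the Lagrange polynomials shows that $a_\ell$ has sign $(-1)^{\ell-1}$. Let $T_D$ be the Chebyshev polynomial. Then $-T_D(1-2x/\beta)$ equals $(-1)^{\ell-1}$ at $\theta_\ell$ and has derivative $2D^2/\beta$ at zero. Hence
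$$A:=\sum_{\ell=1}^D|a_\ell|\le2D^2/\beta.$$

**The distributions.** Form $G=\lfloor N/k\rfloor$ disjoint groups $\mathcal G_1,\dots,\mathcal G_G$ of size $k$. Any remaining rollouts are always wrong. Put $p=1/(k+2A)$. A hidden state equals $0$ with probability $kp$, and equals $\ell\in\{1,\dots,D\}$ with probability $2p|a_\ell|$.

Under the reference law $\mu_0$, all rollouts are wrong in state $0$. In state $\ell\ge1$, each group is independently *active* with probability $1/2$. Members of active groups are independently correct with probability $\theta_\ell$, and all other rollouts are wrong.

For $g=1,\dots,G$, the law $\mu_g$ differs only on group $g$:

- In state $0$, exactly one uniformly random member of $\mathcal G_g$ is correct.
- In state $\ell\ge1$, the group $\mathcal G_g$ is active if and only if $a_\ell<0$.

Under $\mu_g$, keeping $\mathcal G_g$ shows that $\mathrm{OPT}_k\ge kp\ge1-2A/k$. Every set $S$ satisfies
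$$P(S)\le2pA+p\,|S\cap\mathcal G_g|.\tag{3}$$

**Matching moments.** Write $\mu[T]$ for the probability that every rollout in $T$ is correct. The values $\mu_g[T]$ and $\mu_0[T]$ agree if $T$ misses $\mathcal G_g$ or contains an ungrouped rollout. Otherwise suppose that $T$ meets $v$ groups. Since $2|a_\ell|(\mathbf 1\{a_\ell<0\}-\frac12)=-a_\ell$,
$$\mu_g[T]-\mu_0[T]=p\,\mathbf 1\{|T|=1\}-p\,2^{1-v}\sum_{\ell=1}^Da_\ell\theta_\ell^{|T|}.$$
By (2) this vanishes for $1\le|T|\le D$. For $|T|>D$, its absolute value is at most $pA\beta^{|T|}\le\beta^{|T|}$.

**Indistinguishability.** Consider an adaptive decision tree that reveals at most $m$ outcomes of one question. After padding with dummy rollouts that are always wrong, each path makes exactly $m$ distinct queries. There are $\binom mx$ leaves with $x$ correct outcomes. By inclusion–exclusion, a leaf with correct set $U$ and wrong set $V$ has probability
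$$\sum_{V'\subseteq V}(-1)^{|V'|}\mu[U\cup V'].$$
The total variation distance between the laws of the leaf under $\mu_g$ and $\mu_0$ is therefore at most
$$\sum_{x+y>D}\binom mx\binom{m-x}y\beta^{x+y}=\sum_{s>D}\binom ms(2\beta)^s.\tag{4}$$

Let $D_0=\lceil\log_2(Mk)\rceil$. Since $M\ge\max\{k,3\}$, we have $D_0\le4\log M$. There are two cases.

- If $m\le D_0$, choose $D=m$ and $\beta=1$. Then (4) is zero and $A\le2m^2$.
- If $m>D_0$, choose $D=D_0$ and $\beta=D/(4em)$. Then (4) is at most $\sum_{s>D}(2em\beta/s)^s\le2^{-D}\le1/(Mk)$, and $A\le8emD_0$.

In both cases $A\le87k_\star$.

Replace the $M$ questions one at a time. Once the other questions and the learner's randomness are fixed, its access to the remaining question is a decision tree of depth at most $m$. Thus its output laws under $\mu_g$ and $\mu_0$ are within total variation distance $1/k$.

**The pass rate.** Under $\mu_0$ the output does not depend on $g$, and the average of $|S\cap\mathcal G_g|$ over $g$ is at most $k'/G$. The last term of (3) lies in $[0,1]$, so changing from $\mu_0$ to $\mu_g$ changes its expectation by at most $1/k$. Hence, for some $g$,
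$$\mathbb E\,P(S)\le2pA+\frac{pk'}G+\frac1k\le\frac{2A+1}k+\frac{2k'}N.$$
Substituting $A\le87k_\star$ proves the theorem. ∎

### B.3 Proof of Corollary 1

An order-$m$ rule can compute the gains in Appendix B.1 exactly with $D=m-1$. This gives
$$\rho_m(k)\ge\frac{1-e^{-1}}{1+c_0k/m^2}.$$
Conversely, take $D=m$ and $\beta=1$ in Appendix B.2. All the laws $\mu_g$ then have the same marginals of order $m$. Averaging (3) over $g$, dividing by $\mathrm{OPT}_k\ge kp$ and letting $G\to\infty$ gives $\rho_m(k)\le2A/k\le4m^2/k$.

For learners, apply Theorem 2 with $\varepsilon=\delta=1/10$. Its sample-size condition holds for a sufficiently large $c$, and $\mathrm{OPT}_k\ge1/2$ makes its guarantee multiplicative. In the other direction, if $k_\star\le k/400$, Theorem 3 with $k'=k$ gives a distribution with $\mathrm{OPT}_k\ge1/2$ and $\mathbb EP(S)\le202k_\star/k$. If $k_\star>k/400$, the trivial bound of one on the ratio for fixed pools suffices. ∎

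### B.4 Proof of Theorem 4

Put $a=2k/(k+1)$ and $V=(k+3)^2/(8(k+1))$.

**The guarantee.** Let $w$ maximize (1), and set $X=\sum_iw_iC_i\in[0,1]$. First-order optimality gives
$$\mathbb E[C_j(1-aX)]\le\mathbb E[X(1-aX)]\qquad\text{for every }j.$$
Sum this over an optimal set of size $k$, and let $n$ be its number of correct rollouts. We obtain
$$\mathrm{OPT}_k\le\mathbb E\big[\mathbf 1\{n\ge1\}+(kX-n)(1-aX)\big].$$

Maximize the integrand over $n\in\{0,\dots,k\}$.

- If $X\le1/a$, the maximum is at $n=1$ and equals $(k+a)X-akX^2\le(k+a)^2/(4ak)=V$.
- If $X>1/a$, it is at $n=k$ and equals $1+k(1-X)(aX-1)\le1+k(a-1)^2/(4a)=V$.

In both cases the maximum is also at most $(k+a)X$. In the second case this uses $1\le aX$ and $aX-1\le X$. Therefore
$$\mathrm{OPT}_k\le\mathbb E\min\{(k+a)X,\ V\}.$$
The two arguments of the minimum agree at $x_*=(k+3)/(8k)\ge1/8$. The function $\psi(x)=1-(1-x)^k$ is increasing and concave with $\psi(0)=0$, so
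$$\min\{(k+a)x,V\}\le V\psi(x)/\psi(x_*).$$
The expected pass rate of $k$ independent draws from $w$ is $\mathbb E\psi(X)$. It is thus at least $(1-(7/8)^k)\,\mathrm{OPT}_k/V$.

**The hard pools.** Take $G$ groups of size $k$, with one hidden group $g$. Define
$$x=\frac{2(3k+1)}{(k+3)^2},\qquad y=\frac2{k+3},\qquad \theta_1=\frac{k+3}{4k},\qquad \theta_2=\frac{3k+1}{4k}.$$
Then $x+y=1/V\le1$ and $x\theta_1=y\theta_2=b$, where $b=(3k+1)/(2k(k+3))$. Given a hidden state, the groups are independent and behave as follows.

| State | Probability | Hidden group | Rate in every other group |
|---|---|---|---|
| 0 | $1-x-y$ | one uniformly random member is correct | $0$ |
| 1 | $x$ | one uniformly random member is correct | $\theta_1$ |
| 2 | $y$ | all members are correct | $\theta_2$ |

In a group with rate $\theta$, all members share one Bernoulli($\theta$) outcome with probability $\lambda$. Otherwise their outcomes are independent Bernoulli($\theta$) variables.

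We check that the single and pairwise probabilities do not depend on $g$.

- A hidden rollout is correct with probability $(1-y)/k+y=2b$. Any other rollout is correct with probability $x\theta_1+y\theta_2=2b$.
- Two rollouts in different groups are both correct with probability $x\theta_1/k+y\theta_2$ if one of them is hidden, and $x\theta_1^2+y\theta_2^2$ otherwise. Both values equal $b(k+1)/k$.
- Two hidden rollouts are both correct with probability $y$. Within any other group this probability is $2b\lambda+(1-\lambda)b(k+1)/k$.

Since $y=4kb/(3k+1)$, we have $y<2b$. We also have $y\ge b(k+1)/k$, because $k^2-4k-1\ge0$ for $k\ge5$. Some $\lambda\in[0,1]$ therefore makes the two within-group probabilities equal.

The hidden group always contains a correct rollout, so $\mathrm{OPT}_k=1$. Every set satisfies $P(S)\le x+y+|S\cap\mathcal G_g|/k$. An order-2 rule has the same output law for every $g$, so for some $g$ its expected pass rate is at most $1/V+1/G$. Letting $G\to\infty$ proves the upper bound.

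**The Gaussian fit.** The probabilities above satisfy
$$(2b)^2\le b(k+1)/k\le y<2b<1,$$
where the first inequality is Jensen's inequality for the random rate. At a fixed common threshold, the joint success probability of two Gaussian scores increases continuously from $(2b)^2$ to $2b$ as their correlation goes from $0$ to $1$. The across-group and within-group probabilities are therefore matched by correlations $0\le r_{\mathrm{across}}\le r_{\mathrm{within}}<1$. These are realized by equal qualities and embeddings $h_i=\alpha e_0+\alpha'e_{g(i)}$, where $g(i)$ is the group of $i$ and $e_0,\dots,e_G$ are orthonormal. ∎

### B.5 Proof of Theorem 5

**Choosing the sample size.** Order an optimal set greedily as $o_1,\dots,o_k$. Its marginal gains in $P$ satisfy $d_1\ge\dots\ge d_k$ and sum to $\mathrm{OPT}_k$. Since $\sum_{s\le k}1/s\le2\Lambda$, some $s$ satisfies
$$s\,d_s\ge\mathrm{OPT}_k/(2\Lambda).$$
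Choose a power of two $M\in[2\tau/d_s,\,4\tau/d_s]$. It obeys the stated bound.

**Two sampling events.** First, for each $t\le s$, the rollout $o_t$ is correct on at least $\tau$ samples on which $o_1,\dots,o_{t-1}$ are all wrong. By a Chernoff bound, this fails with probability at most $ke^{-\tau/4}\le N^{-8}$.

Second, let $X_T$ count the samples on which some member of $T$ is correct. Since $\mathbb Ee^{X_T}\le e^{2MP(T)}$, a union bound shows that, except with probability $2/N^2$,
$$X_T\le2MP(T)+3|T|\log N\qquad\text{for every set }T.\tag{5}$$
Work on the intersection of these two events.

**The greedy set has a large determinant.** Adding $h$ to a set with second-moment matrix $\Sigma=\sum_ih_ih_i^\top$ increases $\Psi$ by $\log(1+h^\top(\tau I+\Sigma)^{-1}h)$. On coordinates where the set has no correct rollout, $\tau I+\Sigma$ has a separate block equal to $\tau I$. The first event thus gives $\Psi(\{o_1,\dots,o_s\})\ge s\log2$.

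Let $S'$ be the longest initial part of the greedy sequence in which every step gains at least $1/3$. Then $\Psi(S')\ge|S'|/3$. If $|S'|<k$, every remaining gain is below $1/3$. Monotonicity and submodularity of $\Psi$ then give $\Psi(S')\ge s\log2-s/3\ge s/3$. If $|S'|=k$, the same conclusion follows from $s\le k$. Hence
$$\Psi(S')\ge\tfrac13\max\{s,|S'|\}.\tag{6}$$

**A large determinant forces a large pass rate.** Let $n_u$ be the number of members of $S'$ that are correct on sample $u$. By Hadamard's inequality and $\Lambda\ge1$,
$$\Psi(S')\le\sum_{u=1}^M\log(1+n_u/\tau)\le\Lambda\sum_{u=1}^M\min\{1,n_u/\tau\}.$$
Form $T\subseteq S'$ by including each member independently with probability $1/\tau$. Sample $u$ is counted in $X_T$ with probability at least $\frac12\min\{1,n_u/\tau\}$. Averaging (5) over $T$ and using $P(T)\le P(S')$, we get
$$\Psi(S')\le2\Lambda\Big(2MP(S')+\frac{3|S'|\log N}{\tau}\Big)=4\Lambda MP(S')+\frac{|S'|}6.$$
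By (6), the last term is at most $\Psi(S')/2$, and so $4\Lambda MP(S')\ge s/6$. The full greedy set $S$ contains $S'$. Therefore
$$P(S)\ge\frac{s}{24\Lambda M}\ge\frac{s\,d_s}{96\Lambda\tau}\ge\frac{\mathrm{OPT}_k}{6912\,\Lambda^3\log N}.$$
∎
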